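# Optimal Learning with Locally Elastic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, He and Su observed that deleting a training example changes the loss of a neural network substantially at a few test points but little on average. They derived exponential generalization bounds from an assumption of this kind. We study the converse question: which problems can be learned by such algorithms, and at what cost in accuracy?

Define the *elasticity* of an algorithm at a training set as the largest mean absolute change in test loss caused by deleting one example. We show that, given unlabeled data, every class of VC dimension $d$ has a learner with the optimal error $O((d+\log(1/\delta))/m)$ and elasticity $O(\sqrt d/m)$ at *every* training set of size $m$. Without unlabeled data, the same holds with high probability up to an additive $O(\log(m/\delta)/m)$. No learner with this error has vanishing uniform stability. Our construction is a black-box transformation of any classification algorithm with an exponential risk bound, and the rate $\sqrt d/m$ is optimal up to a constant.

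We also determine the trade-off for agnostic learning. Finally, we show that the original definition of locally elastic stability, which uses one kernel for all training sets, suffers from the curse of dimensionality already for halfspaces.

## 1 Introduction

The theory of algorithmic stability has two directions. One shows that stable algorithms generalize (Bousquet and Elisseeff, 2002). The other asks whether accurate stable algorithms exist, and so determines how much of learning the first can explain. For uniform stability the answer is known: learning a class of VC dimension $d$ to error $\alpha$ with stability $\gamma$ takes $\Omega(d/(\alpha\gamma))$ examples (Dagan and Feldman, 2020). A learner with the optimal error $O(d/m)$ therefore has uniform stability bounded away from zero.

Motivated by the local elasticity of neural networks (He and Su, 2020), Deng, He and Su (2021) proposed a weaker requirement. Their bound depends on a sensitivity that is maximized over the deleted example but averaged over the test point, and they assume that it has order $1/m$. They verify this for regularized kernel methods and for SGD, with the regularization or the number of steps held fixed. This leaves open whether the order $1/m$ is compatible with learning at the optimal rate.

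### 1.1 A Motivating Example

Consider learning a halfspace under the uniform distribution on the sphere in $\mathbb R^3$, with error $O(1/m)$. For a given training set, only a band of measure about $1/m$ around the decision boundary is in doubt. One may hope that a deletion affects only this band. However, any two points lie together in the band of *some* training set. A bound $\beta_m(z',z)$ on the influence of $z'$ on $z$ that holds for all training sets should therefore be large for many pairs.

Both intuitions turn out to be correct. Any such kernel has mean bounded away from zero. Yet there is a learner whose mean sensitivity is $O(1/m)$ at each training set, however noisy or adversarial. The latter quantity is the one estimated in the experiments of Deng et al. (2021, Table 1).

### 1.2 Our Contribution

Our main result, Theorem 3.1, shows that exponential risk bounds can be converted into local elasticity. An algorithm with error $O((d+\log(1/\delta))/m)$ can be transformed into one with the same error and elasticity $O(\sqrt d/m)$. Theorem 4.1 gives the matching lower bound, and Theorem 4.2 rules out a similar result for sample-independent kernels.

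Together with Proposition 5.1, these results give the number of examples needed for excess risk $\alpha$ and stability $\gamma$, in the worst case over classes of VC dimension $d$.

| | Uniform stability (Dagan and Feldman, 2020) | Elasticity at every training set (this paper) |
|---|---|---|
| Realizable | $\dfrac{d}{\alpha\gamma}$ | $\dfrac d\alpha+\dfrac{\sqrt d}{\gamma}$ |
| Agnostic | $\dfrac d{\alpha^2}+\dfrac{d}{\alpha\gamma}$, up to logarithms | $\dfrac d{\alpha^2}+\dfrac{\sqrt d}{\alpha\gamma}$ |

The right column assumes access to the input distribution. Its upper bounds have no logarithmic factors. They are tight up to constants in the ranges given in Corollary 5.1, and up to one logarithm in general.

### 1.3 Related Work

The passage from uniform stability to generalization was sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020). It is now understood up to constants (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). In the converse direction, Shalev-Shwartz et al. (2010) obtained stable learners by subsampling, at a polynomial loss in rate. The closest work to ours is that of Dwork and Feldman (2018) and Dagan and Feldman (2020), which treats the worst test point.

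Averaging over the test point goes back to Devroye and Wagner (1979); see also Kutin and Niyogi (2002). Soloff et al. (2024) showed that bagging makes any bounded algorithm stable on average over the *deleted example*. Chakraborty et al. (2026) showed that passing from the average to the worst deleted example can be costly in estimation. We control the worst deleted example.

Our proof borrows several ideas.

- Its Euclidean step is a variant of the extension theorem of Minty (1970).
- Passing from Euclidean estimates to $\ell_1$ estimates through a nonlinear rounding map is the idea behind recent work on the geometry of $L_1$ (Cheng et al., 2026; Naor, 2026; OpenAI, 2026). Extension from $N$ points loses a factor $\sqrt{\log N}$ there. For a cover of a VC class, $\log N$ can be of order $d\log(m/d)$. We use no cover.
- The connection between high confidence and robustness has a counterpart for private algorithms (Georgiev and Hopkins, 2022).
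- The passage from leave-one-out bounds to high-probability bounds is due to Aden-Ali et al. (2023).

## 2 Measures of Local Elasticity

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. We identify the labels with the vertices of the probability simplex $\Delta\subset\mathbb R^{\mathcal Y}$. For $v\in\mathbb R^{\mathcal Y}$, put
$$|v|_1=\tfrac12\sum_y|v_y|,\qquad |v|_2^2=\tfrac12\sum_y v_y^2 .$$
In both norms, distinct labels are at distance one and $\Delta$ has diameter one.

A predictor is a map $f:\mathcal X\to\Delta$. Its loss is the probability that a label drawn from $f(x)$ is wrong:
$$l(f,(x,y))=1-f(x)_y=|f(x)-y|_1.$$
The data distribution is $\mathcal D$, its input marginal is $\mu$, and $\operatorname{err}(f)=\mathbb E_{z\sim\mathcal D}\,l(f,z)$.

An algorithm $\mathcal A$ maps a training set $S$ to a predictor $\mathcal A_S$, symmetrically in the examples. It may be tuned to the sample size $m$, and the same tuning is used on the set $S^{-i}$ obtained by deleting $z_i$. We write $+$ and $-$ for adding and removing elements. All maps are assumed measurable, and $c,C$ denote positive universal constants.

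**Definition 2.1** (Deng et al., 2021). An algorithm has *locally elastic stability* $\beta_m(\cdot,\cdot)$ if
$$|l(\mathcal A_S,z)-l(\mathcal A_{S^{-i}},z)|\le\beta_m(z_i,z)$$
for all $S\in\mathcal Z^m$, $i\le m$ and $z\in\mathcal Z$.

**Definition 2.2.** The *elasticity* of $\mathcal A$ at $S\in\mathcal Z^m$ is
$$\Gamma(S)=\max_{i\le m}\ \mathbb E_{z\sim\mathcal D}\,|l(\mathcal A_S,z)-l(\mathcal A_{S^{-i}},z)|.$$

To compare these notions, let $s=|l(\mathcal A_{T+z'},z)-l(\mathcal A_T,z)|$ for $T\in\mathcal Z^{m-1}$, and set
$$
\beta^{\rm U}=\sup_{z'}\sup_z\sup_T s,\qquad
\beta^{\rm K}=\sup_{z'}\mathbb E_z\sup_T s,\qquad
\beta^{\rm W}=\sup_{z'}\sup_T\mathbb E_z s,\qquad
\beta^{\rm A}=\sup_{z'}\mathbb E_T\mathbb E_z s,
$$
with expectations under $\mathcal D$. Then $\beta^{\rm U}\ge\beta^{\rm K}\ge\beta^{\rm W}\ge\beta^{\rm A}$. Here $\beta^{\rm U}$ is uniform stability, and $\beta^{\rm K}$ is the parameter in the generalization bound of Deng et al. for the smallest admissible kernel. The worst-case elasticity is $\beta^{\rm W}=\sup_S\Gamma(S)$. Finally, $\beta^{\rm A}$ measures the effect of adding an arbitrary example to a random training set.

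## 3 Locally Elastic Learners

**Assumptions.** Let $B$ be any algorithm that maps finite labeled sequences to classifiers $\mathcal X\to\mathcal Y$. It may be randomized and need not be symmetric. Fix real numbers $d,K\ge1$ and an integer $m\ge3$. Our stability guarantees require nothing further. For accuracy, we need an exponential risk bound for $B$ on noiseless data.

**Assumption 3.1.** The marginal $\mu$ and the classifier $h:\mathcal X\to\mathcal Y$ have the following property. For every $n\le m$ and $t\ge0$, if $T$ consists of $n$ independent inputs from $\mu$ labeled by $h$, then
$$\mathbb P\big(n\,\mu\{B(T)\ne h\}>K(d+t)\big)\le e^{-t}.$$

**Theorem 3.1.** *From $B,d,K,m$ one can construct an algorithm $\mathcal A$, which uses only the training set, and an algorithm $\mathcal A^\mu$, which also draws unlabeled inputs from $\mu$. The following hold for every $\mathcal D$ with marginal $\mu$ and every $\delta\in(0,1)$.*

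*(a) The algorithm $\mathcal A^\mu$ satisfies*
$$\Gamma(S)\le \frac{CK\sqrt d}{m}\qquad\text{for every }S\in\mathcal Z^m.$$

*(b) The algorithm $\mathcal A$ satisfies $\beta^{\rm A}\le CK\sqrt d/m$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, it also satisfies*
$$\Gamma(S)\le C\,\frac{K\sqrt d+\log(m/\delta)}{m}.$$

*(c) If $(\mu,h)$ satisfies Assumption 3.1, then with probability at least $1-\delta$ the output of either algorithm has error at most*
$$CK\left(\operatorname{err}(h)+\frac{d+\log(1/\delta)}{m}\right).$$

The bounds do not depend on the number of labels, and the stability bounds do not depend on the noise level. For comparison, the triangle inequality bounds the sensitivity of a learner only by the errors of $\mathcal A_S$ and $\mathcal A_{S^{-i}}$. That gives order $d/m$ on typical noiseless samples, and a constant under constant noise.

The algorithm $\mathcal A^\mu$ uses $m-1$ unlabeled inputs as internal randomness. Some access to $\mu$ is necessary in (a). If one algorithm satisfied (a) for all distributions, point masses would give $\beta^{\rm U}=O(\sqrt d/m)$, contrary to Section 4.2.

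**Corollary 3.1.** *For every binary class $\mathcal H$ of VC dimension $d\ge1$, there are learners that satisfy (a), (b) and (c) with a universal $K$, simultaneously for all $\mathcal D$ and all $h\in\mathcal H$.*

*Proof.* There is a learner that, for every $\mu$, $h\in\mathcal H$, $n$ and $\delta$, has error at most $C(d+\log(2/\delta))/n$ with probability at least $1-\delta$ on $n$ noiseless examples (Hanneke, 2016; Aden-Ali et al., 2023). Take it as $B$. ∎

**Example 3.1** (Neural networks). Binary ReLU networks with $p$ weights and $L$ layers have VC dimension $O(pL\log p)$ (Bartlett et al., 2019). They can therefore be learned at the optimal PAC rate with elasticity $O(\sqrt{pL\log p}/m)$.

**Example 3.2** (Beyond uniform convergence). Aden-Ali et al. (2023) prove the same risk bound for partial concept classes of VC dimension $d$. They also prove it for multiclass problems, where $d$ is the one-inclusion density rounded up. Theorem 3.1 applies to both.

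**Example 3.3** (Nonparametric rates). Suppose that $B$ has error at most $K(\varepsilon_n+t/n)$ with probability $1-e^{-t}$, where $n\varepsilon_n\ge1$ is nondecreasing. Taking $d=m\varepsilon_m$ preserves the rate $\varepsilon_m$ and gives elasticity $O(K\sqrt{\varepsilon_m/m})$.

**Remark 3.1.** The proof considers the vector of predictions on about $m$ test inputs. We first construct a vector that moves by $O(1)$ in Euclidean norm under any deletion and has squared error $O(d)$. Bagging at rate $1/k$ reduces the movement to $O(1/\sqrt k)$ and raises the squared error to $O(dk)$. We then round all confident predictions, so that only $O(dk)$ coordinates can move. By Cauchy–Schwarz, the total movement is $O(\sqrt{dk}/\sqrt k)=O(\sqrt d)$ for every $k$. This cancellation lets us handle noisy or adversarial samples by increasing $k$, provided that $k$ is itself chosen stably.

## 4 Lower Bounds and Comparisons with Other Notions of Stability

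In this section $\mathcal Y=\{\pm1\}$ and $h_g(x)=\operatorname{sign}\langle g,x\rangle$ for $g,x\in\mathbb R^d$, with $\operatorname{sign}0=1$. These halfspaces have VC dimension $d$. The lower bounds allow the algorithm to know $\mu$ and to output any predictor.

### 4.1 Optimality of the Rate

**Theorem 4.1.** *Let $d\ge4$, $m\ge1$ and $0<\alpha\le1/100$, and put $r=1+\log_d(1+\alpha m)$.*

*(a) There is a marginal $\mu$ with the following property. If an algorithm has expected error at most $\alpha$ whenever inputs from $\mu$ are labeled by a halfspace, then for one of these distributions*
$$\beta^{\rm A}\ge \frac{c\sqrt d}{r\,m}.$$

*(b) There is a marginal $\mu$ with the following property. If an algorithm has expected excess risk at most $\alpha$ over halfspaces for every $\mathcal D$ with marginal $\mu$, then for one such $\mathcal D$*
$$\beta^{\rm A}\ge \frac{c\sqrt d}{r\,\alpha m}.$$

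For a learner with error $O(d/m)$ we have $r=O(1)$. Thus, **for $m\ge Cd$, the least elasticity compatible with optimal PAC learning is $\Theta(\sqrt d/m)$**, in the worst case over classes of VC dimension $d$. This holds for both $\beta^{\rm W}$ and $\beta^{\rm A}$. When $m$ is polynomial in $d$, even relaxing the error to $1/100$ does not improve the order.

### 4.2 Uniform Stability

Dagan and Feldman (2020) prove that a learner with expected error $\alpha\le1/4$ on all realizable distributions and replace-one uniform stability $\gamma$ needs $m\ge(d-1)/(8\alpha\gamma)$ examples. For $d\ge2$, the learners of Corollary 3.1 must therefore allow a single example to change some prediction by a constant. Their sensitivity is large at some test points and small on average, as in the experiments of Deng et al.

### 4.3 Sample-Independent Kernels

**Theorem 4.2.** *Let $d\ge3$, and let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. Suppose that an algorithm has locally elastic stability $\beta_m(\cdot,\cdot)$ and expected error at most $\alpha\in(0,1/16]$ for every target halfspace. For any $\mathcal D$ with marginal $\mu$, put $\bar\beta=\sup_{z'}\mathbb E_z\beta_m(z',z)$. Then*
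$$\alpha\, m\,\bar\beta^{\frac{d-2}{d-1}}\ge\frac1{82}.$$

If $\bar\beta\le M/m$ with $M\ge1$, which is the scaling assumed by Deng et al., then
$$\alpha\ge\frac{m^{-1/(d-1)}}{82M}.$$
So small error requires a sample size exponential in the dimension. If instead $\alpha=O(d/m)$, then $\bar\beta\ge c/d^2$ no matter how large $m$ is. Hence $\beta^{\rm W}$ cannot be replaced by $\beta^{\rm K}$ in Theorem 3.1.

## 5 Local Elasticity and Agnostic Learning

Theorem 3.1 loses a constant factor on $\operatorname{err}(h)$. Theorem 4.1(b) shows that removing this factor has a price in stability. The price is attained by Gaussian perturbation of empirical risk minimization, a device from online learning (Abernethy et al., 2014; Block et al., 2022).

**Proposition 5.1.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$. For every $\mu$ and $\gamma>0$ there is an algorithm such that, for every $\mathcal D$ with marginal $\mu$, we have $\beta^{\rm W}\le\gamma$ and*
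$$\mathbb E\operatorname{err}(\mathcal A_S)-\inf_{h\in\mathcal H}\operatorname{err}(h)\le C\left(\sqrt{\frac dm}+\frac{\sqrt d}{\gamma m}\right).$$

**Corollary 5.1.** *Let $d\ge4$, $\alpha\le c$ and $\gamma\le1$. Consider the least $m$ such that, for every class of VC dimension $d$ and every known marginal, some algorithm has expected excess risk at most $\alpha$ and $\beta^{\rm W}\le\gamma$. This number is*
$$O\!\left(\frac d\alpha+\frac{\sqrt d}\gamma\right)\ \text{in the realizable case},\qquad O\!\left(\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\gamma}\right)\ \text{in the agnostic case}.$$
*The first bound is tight up to constants when $\alpha/\gamma\le d^{O(1)}$, and the second when $1/\gamma\le d^{O(1)}$. Both are always tight up to a factor $O(1+\log_d(1/\gamma))$.*

*Proof.* The upper bounds follow from Corollary 3.1, after integrating the tail, and from Proposition 5.1. The terms $d/\alpha$ and $d/\alpha^2$ are the classical lower bounds, whose hard instances use a fixed marginal (Shalev-Shwartz and Ben-David, 2014, Chapter 28). If $m$ is smaller than the second term, then $\alpha m\le\alpha\sqrt d/\gamma$ in the realizable case and $\alpha m\le\sqrt d/\gamma$ in the agnostic case. Apply Theorem 4.1 with the resulting bound on $r$. ∎

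## 6 Conclusion and Future Work

When it is measured separately at each training set, local elasticity is compatible with optimal learning, and its optimal order is $\sqrt d/m$. When it must be certified by one kernel for all training sets, it is incompatible with optimal learning of halfspaces. A stability theory for accurate neural networks should therefore let the pattern of influence depend on the data.

Our results are statistical. The transformation takes exponential time and outputs randomized predictors outside the original class, and we have not optimized its constants. It remains open whether an efficient procedure, such as SGD followed by bagging and rounding, attains the same rate.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. COLT, 2014.

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. FOCS, 2023.

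Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. Smoothed online learning is as easy as statistical learning. COLT, 2022.

Bousquet, O. and Elisseeff, A. Stability and generalization. JMLR, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. COLT, 2020.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

Chakraborty, A., Luo, Y., and Barber, R. F. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

Cheng, Q., Wang, Y., and Xiang, B. Sharp metric cotype inequalities for $L_1$ via nonlinear cut smoothing. arXiv:2609.08749, 2026.

Dagan, Y. and Feldman, V. PAC learning with stable and private predictions. COLT, 2020.

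Deng, Z., He, H., and Su, W. J. Toward better generalization bounds with locally elastic stability. ICML, 2021.

DeVore, R. Deterministic constructions of compressed sensing matrices. Journal of Complexity, 2007.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Transactions on Information Theory, 1979.

Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

Dwork, C. and Feldman, V. Privacy-preserving prediction. COLT, 2018.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

Georgiev, K. and Hopkins, S. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.

Hanneke, S. The optimal sample complexity of PAC learning. JMLR, 2016.

He, H. and Su, W. J. The local elasticity of neural networks. ICLR, 2020.

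Kutin, S. and Niyogi, P. Almost-everywhere algorithmic stability and generalization error. UAI, 2002.

Minty, G. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bulletin of the AMS, 1970.

Naor, A. De-Höldering factorization. arXiv:2609.07564, 2026.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. JMLR, 2010.

Soloff, J., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. JMLR, 2024.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

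# Appendix

## A Technical Details

A *data set* $W$ is a finite unordered collection of items, each a labeled example or an unlabeled input. Items with equal values are regarded as distinct. An *assignment* $f$ gives each unlabeled item $u$ a value $f_u\in\Delta$. It is *hard* if all its values are labels. A classifier induces a hard assignment, and assignments are restricted to subsets without comment. Summing over the unlabeled items of $W$, write
$$\|f-g\|_W^2=\sum_u|f_u-g_u|_2^2,\qquad \|f-g\|_{W,1}=\sum_u|f_u-g_u|_1 .$$

Theorem 3.1 rests on the following lemma, which is proved in Section A.1.

**Lemma A.1.** *Let $\Lambda=2^{17}K$. There is a map $F$, depending only on $B,d,K$, that sends each data set to an assignment and has the following properties.*

*(i) For every $W$ and every item $w\in W$, labeled or not,*
$$\|F(W)-F(W-w)\|_{W-w,1}\le\Lambda\sqrt d.$$

*(ii) Let $(\mu,h)$ satisfy Assumption 3.1, and let $\mathcal D$ have marginal $\mu$. If $W$ consists of $n\le m$ examples from $\mathcal D$ and at most $2n$ inputs from $\mu$, all independent, then*
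$$\mathbb E\exp\big(\|F(W)-h\|_{W,1}/\Lambda\big)\le2e^{d+n\operatorname{err}(h)}.$$

We also need a form of the martingale argument of Aden-Ali et al. (2023).

**Lemma A.2.** *Let $x,x_1,x_2,\dots$ be independent draws from $\mu$. Let $J$ be a finite set of integers, each at least $n\ge1$. For $t\in J$, let $\phi_t(U;x)\in[0,1]$ be symmetric in $U\in\mathcal X^{t-1}$, and put*
$$\rho_t=\mathbb E_x\phi_t(x_{<t};x),\qquad L_t=\sum_{j\le t}\phi_t(x_{\le t}-x_j;x_j).$$
*Then*
$$\mathbb E\exp\Big(\frac16\sum_{t\in J}\rho_t\Big)\le\Big[\mathbb E\exp\Big(\frac2n\sum_{t\in J}L_t\Big)\Big]^{1/3}.$$

*Proof.* Let $\xi_t=\phi_t(x_{<t};x_t)$. Since $\mathbb E[e^{-\xi_t}\mid x_{<t}]\le1-\rho_t/2$, the variable $M_1=\exp\sum_t(\rho_t/2-\xi_t)$ has mean at most one.

Let $\mathcal F_t$ be generated by the multiset $x_{\le t}$ and by $x_{t+1},x_{t+2},\dots$. Exchangeability gives $\mathbb E[\xi_t\mid\mathcal F_t]=L_t/t$, so
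$$\mathbb E[e^{\xi_t}\mid\mathcal F_t]\le1+2L_t/t\le e^{2L_t/n}.$$
The variables $L_s$ for $s\ge t$ and $\xi_s$ for $s>t$ are $\mathcal F_t$-measurable. Conditioning in increasing order of $t$ shows that $M_2=\exp\sum_t(\xi_t-2L_t/n)$ has mean at most one. Now apply Hölder's inequality to $\big(M_1M_2\exp(\frac2n\sum_tL_t)\big)^{1/3}$. ∎

**Proof of Theorem 3.1.** We use throughout that $|l(f,z)-l(f',z)|\le|f(x)-f'(x)|_1$ for $z=(x,y)$. In particular, $\operatorname{err}(f)\le\operatorname{err}(h)+\mathbb E_x|f(x)-h(x)|_1$.

*The algorithm $\mathcal A^\mu$.* Add the test input to the data as an unlabeled item, and set
$$\mathcal A^\mu_S(x)=\mathbb E_{U\sim\mu^{m-1}}F(S+U+x)_x .$$
Let $V\sim\mu^m$. For every $S$ and $i$, convexity, exchangeability and Lemma A.1(i) give
$$\mathbb E_x|\mathcal A^\mu_S(x)-\mathcal A^\mu_{S^{-i}}(x)|_1\le\frac1m\mathbb E_V\|F(S+V)-F(S^{-i}+V)\|_{V,1}\le\frac{\Lambda\sqrt d}m .$$
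This proves (a). In the same way,
$$m\,\mathbb E_x|\mathcal A^\mu_S(x)-h(x)|_1\le\mathbb E_V\|F(S+V)-h\|_{V,1}.$$
Jensen's inequality, Lemma A.1(ii) and Markov's inequality give (c) for $\mathcal A^\mu$.

*The algorithm $\mathcal A$.* Put $n=\lfloor m/3\rfloor\ge m/5$. Place the examples in $m$ numbered slots, leaving one empty if there are only $m-1$ examples. Let $S_0$ consist of the examples in slots $2n+1,\dots,3n$. Let $U_t$ consist of the inputs, without labels, in slots $1,\dots,t-1$. Define
$$\mathcal A^\circ(x)=\frac1n\sum_{t=n+1}^{2n}F(S_0+U_t+x)_x ,$$
and let $\mathcal A_S$ be the average of $\mathcal A^\circ$ over all placements. Emptying the slot of $z_i$ turns a uniform placement of $S$ into a uniform placement of $S^{-i}$.

*Stability.* Fix $z_i=z'=(x',y')$ arbitrarily, and draw the other examples independently from $\mathcal D$. Fix a placement, with $z'$ in slot $b$. Let $\Gamma^\circ$ be the mean over $x\sim\mu$ of the $|\cdot|_1$-change in $\mathcal A^\circ(x)$ when that slot is emptied. There are three cases.

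- If $b>3n$, then $\Gamma^\circ=0$.
- If $2n<b\le3n$, condition on $S_0$ and use Lemma A.2 with $J=\{n+1,\dots,2n\}$ and
$$\phi_t(U;x)=|F(S_0+U+x)_x-F(S_0-z'+U+x)_x|_1 .$$
- If $b\le2n$, only the terms with $t>b$ change. In those terms $U_t$ consists of $x'$ and the first $t-2$ other inputs. Condition on $S_0$ and apply Lemma A.2 to the other inputs, with $J=\{t-1:\max(n,b)<t\le2n\}$ and
$$\phi_{t-1}(U;x)=|F(S_0+x'+U+x)_x-F(S_0+U+x)_x|_1 .$$

In the last two cases, $n\Gamma^\circ\le\sum_t\rho_t$ and $|J|\le n$, and each $L_t$ is at most $\Lambda\sqrt d$ by Lemma A.1(i). Hence $\mathbb E e^{n\Gamma^\circ/6}\le e^{2\Lambda\sqrt d/3}$. Jensen's inequality over placements gives, for every $z'$,
$$\mathbb E\exp\Big(\frac n6\,\mathbb E_x|\mathcal A_S(x)-\mathcal A_{S^{-i}}(x)|_1\Big)\le e^{2\Lambda\sqrt d/3}.$$
It follows that $\beta^{\rm A}\le4\Lambda\sqrt d/n$. Integrating over $z'$ and taking a union bound over $i$, we get $\Gamma(S)\le(4\Lambda\sqrt d+6\log(m/\delta))/n$ with probability at least $1-\delta$. This proves (b).

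*Accuracy.* Fix a placement of $S\sim\mathcal D^m$. Apply Lemma A.2 conditionally on $S_0$, with $J=\{n+1,\dots,2n\}$ and
$$\phi_t(U;x)=\frac1{2\Lambda}|F(S_0+U+x)_x-h(x)|_1.$$
Then $2L_t=\|F(W)-h\|_{W,1}/\Lambda$ for $W=S_0+x_{\le t}$. Integrating over $S_0$ and using Jensen's inequality and Lemma A.1(ii), we obtain
$$\mathbb E\exp\Big(\frac n{12\Lambda}\mathbb E_x|\mathcal A^\circ(x)-h(x)|_1\Big)\le\Big[\frac1n\sum_{t\in J}\mathbb Ee^{2L_t}\Big]^{1/3}\le\big(2e^{d+n\operatorname{err}(h)}\big)^{1/3}.$$
By convexity the same bound holds for $\mathcal A_S$. Markov's inequality gives (c). ∎

### A.1 Proof of Lemma A.1

Put $\lambda=1/(32K)$, $a=\lambda/2$ and $D=3d$. Throughout, $W'=W-w$, and $S$ is the set of labeled items of $W$.

**Step 1: scoring assignments.** For $T\subseteq S$, let $B_T$ be the random classifier obtained by running $B$ on a uniformly random subset of $T$, taken in random order. For an assignment $f$, define
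$$\Psi_{T,W}(f)=\log\mathbb E\exp\big(\lambda\|B_T-f\|_W^2\big),\qquad P_W(f)=\min_{T\subseteq S}\big\{\Psi_{T,W}(f)+|S\setminus T|\big\}.$$
The function $P_W$ is nonnegative and continuous. We claim that for all $f,g$,
$$|P_W(f)-P_{W'}(f)|\le1,\tag{1}$$
$$a\|f-g\|_W^2\le P_W(f)+P_W(g).\tag{2}$$

If $I\subseteq T$, a uniform subset of $T$ lies in $I$ with probability $2^{-|T\setminus I|}$, and conditionally on this it is a uniform subset of $I$. Hence
$$\Psi_{I,W}(f)\le\Psi_{T,W}(f)+|T\setminus I|.\tag{3}$$

If $w$ is unlabeled, removing it changes each exponent by at most $\lambda$, which gives (1). If $w$ is labeled, using the minimizing set for $W'$ gives $P_W\le P_{W'}+1$. Removing $w$ from the minimizing set for $W$ and applying (3) gives $P_{W'}\le P_W+1$.

For (2), let $T,T'$ be minimizing sets for $f,g$, and put $I=T\cap T'$. By Jensen's inequality and (3),
$$\lambda\mathbb E\|B_I-f\|_W^2\le\Psi_{T,W}(f)+|S\setminus T'|,\qquad \lambda\mathbb E\|B_I-g\|_W^2\le\Psi_{T',W}(g)+|S\setminus T|.$$
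Add these inequalities and use $\|f-g\|_W^2\le2\|B_I-f\|_W^2+2\|B_I-g\|_W^2$.

**Step 2: stability in Euclidean norm.** Define
$$\Theta_W(g)=\max_f\big\{a\|g-f\|_W^2-P_W(f)\big\},\qquad G(W)=\operatorname*{arg\,min}_g\Theta_W(g),$$
where $f$ and $g$ range over the compact convex set of assignments. The function $\Theta_W(g)-a\|g\|_W^2$ is a maximum of affine functions. Therefore the minimizer is unique, and
$$\Theta_W(g)\ge\Theta_W(G(W))+a\|g-G(W)\|_W^2.\tag{4}$$

By (2), $\Theta_W(f)\le P_W(f)$. Thus
$$a\|G(W)-f\|_W^2-P_W(f)\le\Theta_W(G(W))\le\Theta_W(f)\le P_W(f),$$
which gives
$$\|G(W)-f\|_W^2\le\frac2aP_W(f)\qquad\text{for every }f.\tag{5}$$

By (1), $|\Theta_W(g)-\Theta_{W'}(g)|\le1+a\le2$ for every assignment $g$ on $W$. Let $g'$ be any extension of $G(W')$ to $W$. Applying (4) to $W'$,
$$
\begin{aligned}
a\|G(W)-G(W')\|_{W'}^2&\le\Theta_{W'}(G(W))-\Theta_{W'}(g')\\
&\le\Theta_W(G(W))-\Theta_W(g')+4\le4 .
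\end{aligned}\tag{6}
$$

**Step 3: bagging.** For $k\in\{1,2,4,\dots\}$, let $W^{(k)}$ retain each item of $W$, labeled or not, independently with probability $1/k$. Put
$$G_k(W)_u=\mathbb E\big[G(W^{(k)})_u\mid u\in W^{(k)}\big],\qquad P_{k,W}(f)=k\,\mathbb EP_{W^{(k)}}(f).$$
The item $w$ is retained with probability $1/k$, so (1) gives
$$|P_{k,W}(f)-P_{k,W'}(f)|\le1.\tag{7}$$
Jensen's inequality in each coordinate, followed by (5), gives
$$\|G_k(W)-f\|_W^2\le k\,\mathbb E\|G(W^{(k)})-f\|_{W^{(k)}}^2\le\frac2aP_{k,W}(f).\tag{8}$$
Let $Q=(W')^{(k)}$. For every unlabeled item $u\ne w$,
$$G_k(W)_u-G_k(W')_u=\frac1k\,\mathbb E\big[G(Q+w)_u-G(Q)_u\mid u\in Q\big].$$
By Jensen's inequality and (6),
$$\|G_k(W)-G_k(W')\|_{W'}^2\le\frac1k\,\mathbb E\|G(Q+w)-G(Q)\|_Q^2\le\frac4{ak}.\tag{9}$$

**Step 4: rounding.** Fix a label $y_0$, let $\chi(t)=\min\{1,(4t-2)_+\}$, and define
$$\psi(p)=y_0+\sum_y\chi(p_y)(y-y_0),\qquad p\in\Delta .$$
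At most one $\chi(p_y)$ is nonzero, so $\psi(p)\in\Delta$. At most two labels contribute to $\psi(p)-\psi(p')$, so $|\psi(p)-\psi(p')|_1\le8|p-p'|_2$. Moreover, if $|p-y|_2^2\le1/32$, then $p_y\ge3/4$ and $\psi(p)=y$.

Apply $\psi$ to assignments coordinatewise. Suppose that $f$ is hard and that $\|g-f\|_W^2$ and $\|g'-f\|_W^2$ are at most $M$. Then each of $\psi(g)$ and $\psi(g')$ differs from $f$ in at most $32M$ coordinates. Using Cauchy–Schwarz on the union of these coordinates for the second inequality, we get
$$\|\psi(g)-f\|_{W,1}\le32M,\qquad\|\psi(g)-\psi(g')\|_{W,1}\le64\sqrt M\,\|g-g'\|_W.\tag{10}$$

**Step 5: choosing the scale.** Define
$$R_W(f)=\max_k\big(P_{k,W}(f)-Dk\big)_+,\qquad \tau(W)=1+\frac1D\min_{f\text{ hard}}R_W(f).$$
Since $P_{k,\emptyset}=0$, inequality (7) gives $P_{k,W}\le|W|$, so the maximum exists. It also gives
$$|R_W(f)-R_{W'}(f)|\le1,\qquad|\tau(W)-\tau(W')|\le1/D.\tag{11}$$
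Set $F_k(W)=\psi(G_k(W))$ when $k$ is a power of two. Define $F_t(W)$ for $t\in[k,2k]$ by linear interpolation. The required map is
$$F(W)=F_{\tau(W)}(W).$$

**Step 6: proof of (i).** Write $\tau=\tau(W)$ and $\tau'=\tau(W')$, and let the hard assignment $f$ attain the minimum defining $\tau$. Then $P_{k,W}(f)\le D(k+\tau-1)$. By (7), both $P_{k,W}(f)$ and $P_{k,W'}(f)$ are at most $D(k+\tau)$.

Call $k$ *relevant* if it is an endpoint of an interpolation interval that meets the segment between $\tau$ and $\tau'$. Every relevant $k$ satisfies $\tau\le2k+1\le3k$. By (8), for such $k$,
$$\|G_k(W)-f\|_{W'}^2\le M_k,\qquad\|G_k(W')-f\|_{W'}^2\le M_k,\qquad\text{where }M_k=8Dk/a.$$

By (9) and (10), every relevant $k$ satisfies
$$\|F_k(W)-F_k(W')\|_{W',1}\le64\sqrt{\frac{8Dk}a}\sqrt{\frac4{ak}}\le\frac{363\sqrt D}a .$$
By convexity, the same bound holds for $F_\tau(W)-F_\tau(W')$.

On each interval $[k,2k]$ that meets the segment, (10) shows that the path $t\mapsto F_t(W')$ has speed at most $32(M_k+M_{2k})/k=768D/a$. By (11),
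$$\|F_\tau(W')-F_{\tau'}(W')\|_{W',1}\le768/a.$$
The sum of the two bounds is at most $1131\sqrt D/a\le2^{17}K\sqrt d$. This proves (i).

**Step 7: proof of (ii).** The scales used in $F(W)$ satisfy $k\le2\tau(W)$, and $D\tau(W)\le D+R_W(h)$. For these scales, $P_{k,W}(h)\le Dk+R_W(h)\le2D+3R_W(h)$. By (8) and (10),
$$\|F(W)-h\|_{W,1}\le\frac{64}a\big(2D+3R_W(h)\big)\le\Lambda\Big(d+\frac{R_W(h)}4\Big).\tag{12}$$

It remains to bound $R_W(h)$. First suppose that all labels are given by $h$. Fix $k$, and assign the items independently and uniformly to $k$ blocks $W_1,\dots,W_k$. Then $P_{k,W}(h)$ is the mean of $\sum_bP_{W_b}(h)$ over this partition.

In block $b$, run $B$ on a uniformly random subset of the labeled items, in random order and independently across blocks. Let $j_b$ be the size of this subset, and let $e_b$ be the $\mu$-probability that the output differs from $h$. Let $v_b$ be the number of unlabeled items in the block, and $N_b$ the number of these on which the output differs from $h$. Choosing all labeled items in the minimum defining $P_{W_b}$, and using Jensen's inequality, we obtain
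$$\mathbb Ee^{P_{k,W}(h)}\le\mathbb E\exp\Big(\lambda\sum_bN_b\Big).$$

Condition on the partition and on the indices of the chosen subsets. The blocks are then independent. Given the output of $B$, the count $N_b$ is binomial with parameters $v_b,e_b$. The conditional mean of $e^{\lambda N_b}$ is therefore at most
$$e^{2\lambda v_be_b}\le\exp\Big(\frac{j_be_b}{2K}+2\lambda(v_b-8j_b)_+\Big).$$
Assumption 3.1 gives $\mathbb E\exp(j_be_b/(2K))\le2e^{d/2}$. Consequently,
$$\mathbb Ee^{P_{k,W}(h)}\le(2e^{d/2})^k\sum_{I\subseteq[k]}\mathbb E\exp\Big(2\lambda\sum_{b\in I}(v_b-8j_b)\Big).$$

Let $q=|I|/k$, and let $v\le2n$ be the total number of unlabeled items. The sums $\sum_{b\in I}v_b$ and $\sum_{b\in I}j_b$ are independent, with laws $\operatorname{Bin}(v,q)$ and $\operatorname{Bin}(n,q/2)$. Since $\lambda\le1/32$, we have $e^{2\lambda}-1\le3\lambda$ and $1-e^{-16\lambda}\ge12\lambda$. Each expectation in the last sum is thus at most $\exp(3\lambda vq-6\lambda nq)\le1$. It follows that
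$$\mathbb Ee^{P_{k,W}(h)}\le(4e^{d/2})^k\le e^{2dk},\qquad\mathbb Ee^{R_W(h)}\le1+\sum_{k\ge1}e^{-dk}\le2 .$$

For general $\mathcal D$, let $W^\circ$ be $W$ relabeled by $h$. The number $N$ of changed labels is $\operatorname{Bin}(n,\operatorname{err}(h))$, and (11) gives $R_W(h)\le R_{W^\circ}(h)+2N$. By Cauchy–Schwarz,
$$\mathbb Ee^{R_W(h)/4}\le\big(\mathbb Ee^{R_{W^\circ}(h)/2}\big)^{1/2}\big(\mathbb Ee^N\big)^{1/2}\le2e^{n\operatorname{err}(h)}.$$
Together with (12), this proves (ii). ∎

### A.2 Proof of Theorem 4.1

The argument is in the spirit of fingerprinting lower bounds (Bun et al., 2014). Let $f_S(x)\in[-1,1]$ be the mean label predicted by $\mathcal A_S$ at $x$. For either test label, the absolute change in loss is half the absolute change in $f_S(x)$.

**Nearly orthogonal inputs.** Put $N=1+400\alpha m$. We first construct an atomless distribution $\nu$ on the unit sphere and a number $\kappa\le Cr/\sqrt d$ such that
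$$\mathbb P_{x,x'\sim\nu}\big(|\langle x,x'\rangle|>\kappa\big)\le1/N.\tag{13}$$
Choose a prime $p\in[\sqrt d/2,\sqrt d]$. Let $j$ be the least positive integer with $p^j\ge N$, and put $\kappa=2j/p$. Since $p\ge d^{1/4}$, we have $j\le1+4\log_dN\le Cr$.

If $j\ge p$, take $\nu$ uniform. Otherwise, following DeVore (2007), consider the normalized indicator vectors of the graphs of polynomials of degree at most $j$ over $\mathbb F_p$. These are $p^{j+1}\ge N$ unit vectors in $\mathbb R^{p^2}\subseteq\mathbb R^d$, with pairwise inner products in $[0,j/p]$. Choose one uniformly, and then choose a uniform point in a sufficiently small spherical cap around it. This gives (13).

**The distributions.** For (a), put $(\rho,\theta)=(100\alpha,1)$. For (b), put $(\rho,\theta)=(1,100\alpha)$. Let $\mu=(1-\rho)\delta_0+\rho\nu$. Under $\mathcal D_g$, the input $0$ has label $1$. Any other input has label $h_g(x)$ with probability $\theta$, and a uniformly random label otherwise. Let $\beta$ be the supremum of $\beta^{\rm A}$ over the distributions $\mathcal D_g$.

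Draw $g\sim N(0,I_d)$, $S\sim\mathcal D_g^m$ and $x\sim\nu$. The mean excess risk is at least $\frac{\rho\theta}2\mathbb E|f_S(x)-h_g(x)|$. Hence $\mathbb E|f_S(x)-h_g(x)|\le1/50$ and $\mathbb E|f_S(x)-h_g(x)|^2\le1/25$. By Cauchy–Schwarz,
$$Q:=\mathbb E[\langle g,x\rangle f_S(x)]\ge\sqrt{2/\pi}-1/5>0.59.\tag{14}$$

**Integration by parts.** Fix $x$, the training inputs and the label coins. Let $I$ index the nonzero inputs whose labels follow $h_g$. Almost surely the hyperplanes $x_i^\perp$, $i\in I$, are distinct. As a function of $g$, the prediction $f_S(x)$ is constant on each cell of their arrangement. Its jump across $x_i^\perp$ is
$$J_i=f_{S^{-i}+(x_i,1)}(x)-f_{S^{-i}+(x_i,-1)}(x).$$
The Gaussian density $\varphi$ satisfies $\langle g,x\rangle\varphi(g)=-\operatorname{div}_g(x\varphi(g))$. The divergence theorem on each cell yields
$$\mathbb E_g[\langle g,x\rangle f_S(x)]=\frac1{\sqrt{2\pi}}\sum_{i\in I}\langle x,x_i\rangle\,\mathbb E_{g\sim N(x_i^\perp)}J_i ,$$
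where $N(x_i^\perp)$ is the standard Gaussian law on that hyperplane. Averaging over everything that was fixed gives
$$Q=\frac{m\rho\theta}{\sqrt{2\pi}}\,\mathbb E[\langle x,x'\rangle J],\qquad J=f_{T+(x',1)}(x)-f_{T+(x',-1)}(x).$$
Here $x,x'\sim\nu$ are independent, $g\sim N(x'^\perp)$, and $T\sim\mathcal D_g^{m-1}$.

Given $g$ and $x'$, compare both terms of $J$ with $f_T(x)$. Since $\mu\ge\rho\nu$, the definition of $\beta$ gives $\rho\,\mathbb E|J|\le4\beta$. Also $|J|\le2$. By (13) and $N\ge4m\rho\theta$,
$$Q\le0.4\,m\theta\,(4\kappa\beta+2\rho/N)\le1.6\,m\theta\kappa\beta+0.2 .$$
With (14), this gives $\beta\ge1/(5m\theta\kappa)\ge c\sqrt d/(r\theta m)$, which proves both parts. ∎

### A.3 Proof of Theorem 4.2

Keep the notation $f_S$, and put
$$b(x',x)=\frac12\sum_{y'=\pm1}\min\Big\{1,\ \min_{y=\pm1}\beta_m((x',y'),(x,y))\Big\}.$$
Then $0\le b\le1$, and $\mathbb E\,b(x',x)\le\bar\beta$ for independent $x,x'\sim\mu$. Flipping the label of $x_i$ is a deletion followed by an insertion, so it changes $f_S(x)$ by at most $4b(x_i,x)$.

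Let $g,g'$ be independent standard Gaussian vectors. Put $\varepsilon=16\alpha\le1$ and $w=g+\varepsilon g'$, and let $E=\{x:h_g(x)\ne h_w(x)\}$. For every unit vector $x$,
$$\mathbb P(x\in E)=\frac{\arctan\varepsilon}\pi\ge\frac\varepsilon4 .$$
Label the same $m$ random inputs by $h_g$ and by $h_w$, obtaining $S$ and $S'$. For $x\in E$,
$$2\le|f_S(x)-h_g(x)|+|f_{S'}(x)-h_w(x)|+4\sum_i\mathbf 1\{x_i\in E\}\,b(x_i,x).$$
Multiply by $\mathbf 1\{x\in E\}$ and take expectations:
$$8\alpha\le4\alpha+4m\,\mathbb E_{x,x'}\big[b(x',x)\,\mathbb P_{g,g'}(x,x'\in E)\big].\tag{15}$$

Let $\omega$ be the angle between $x$ and $x'$. Given $g'$, the event $x,x'\in E$ confines $(\langle g,x\rangle,\langle g,x'\rangle)$ to a rectangle of area $\varepsilon^2|\langle g',x\rangle\langle g',x'\rangle|$. The density of this pair is at most $1/(2\pi\sin\omega)$. Thus $\mathbb P_{g,g'}(x,x'\in E)\le\varepsilon^2/(2\pi\sin\omega)$, and (15) gives
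$$\mathbb E\frac{b(x',x)}{\sin\omega}\ge\frac1{41\alpha m}.$$

The law of $\sin^2\omega$ is $\operatorname{Beta}(\frac{d-1}2,\frac12)$. It stochastically dominates $\operatorname{Beta}(\frac{d-1}2,1)$, because the ratio of the densities is increasing. Hence $\mathbb P(1/\sin\omega>t)\le t^{-(d-1)}$ for all $t>0$, and
$$\mathbb E\frac{b(x',x)}{\sin\omega}\le\int_0^\infty\min\{\bar\beta,t^{-(d-1)}\}\,dt=\frac{d-1}{d-2}\,\bar\beta^{\frac{d-2}{d-1}}\le2\bar\beta^{\frac{d-2}{d-1}}.$$
The last two displays prove the theorem. ∎

### A.4 Proof of Proposition 5.1

View classifiers as $\{0,1\}$-valued functions. We use two standard facts about a class of VC dimension $d$ (Vershynin, 2018, Chapter 8). Its $\varepsilon$-covering numbers in $L_2(\mu)$ are at most $(2/\varepsilon)^{Cd}$ for $\varepsilon<1$. The expected uniform deviation of its empirical errors is at most $C\sqrt{d/m}$.

Choose a finite $1/m$-net $\mathcal H_0\subseteq\mathcal H$ in $L_1(\mu)$ whose elements are distinct in $L_2(\mu)$. Let $\xi$ be a standard Gaussian vector in their span in $L_2(\mu)$. The covering bound and Dudley's inequality give $\mathbb E\max_{h\in\mathcal H_0}\langle\xi,h\rangle\le C\sqrt d$. Define
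$$\Phi_S(\xi)=\max_{h\in\mathcal H_0}\Big\{\langle\xi,h\rangle-\gamma\sum_{z\in S}l(h,z)\Big\}.$$
The maximizer $\hat h_S$ is almost surely unique and equals $\nabla\Phi_S(\xi)$. Let $\mathcal A_S$ predict the label $1$ at $x$ with probability $p_S(x)=\mathbb E_\xi\hat h_S(x)$.

We have $|\Phi_S-\Phi_{S^{-i}}|\le\gamma$. For every unit vector $v$ in the span, Gaussian integration by parts gives
$$\langle p_S-p_{S^{-i}},v\rangle=\mathbb E\big[\langle\xi,v\rangle(\Phi_S(\xi)-\Phi_{S^{-i}}(\xi))\big]\le\gamma .$$
So $\|p_S-p_{S^{-i}}\|_{L_1(\mu)}\le\|p_S-p_{S^{-i}}\|_{L_2(\mu)}\le\gamma$ for all $S$ and $i$. That is, $\beta^{\rm W}\le\gamma$.

Let $h^*$ minimize the error over $\mathcal H_0$. The empirical error of $\hat h_S$ exceeds that of $h^*$ by at most $\langle\xi,\hat h_S-h^*\rangle/(\gamma m)$, whose mean is at most $C\sqrt d/(\gamma m)$. Since $\operatorname{err}(\mathcal A_S)=\mathbb E_\xi\operatorname{err}(\hat h_S)$, adding the uniform deviation and the net error $1/m$ completes the proof. ∎
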